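\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{lem}[Thm]{Lemma}
\newtheorem{pro}[Thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Like-charge attraction with spherical ions]
{Like-charge attraction in the Poisson--Boltzmann problem with spherical ions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider two equally charged parallel planes separated by a solution of penetrable spherical ions, and we ask when the planes attract. For the full nonlinear model, with arbitrary radii and valences, the answer at large distances is decided by an explicit critical concentration. Above it, the pressure changes sign infinitely often for every non-zero surface charge, except possibly at countably many concentrations; there are no exceptions if the non-zero radii are equal. Below it, distant planes generically repel. For ions of equal radii below the critical concentration, weakly charged planes repel at every distance, while strongly charged planes attract at some distance. Finally, we compute the free energy in the limit of large surface charge. The limit is governed by the greatest common divisor of the ion diameters. It also holds for the three-dimensional Coulomb gas of these ions, which gives like-charge attraction at every temperature when the diameters are commensurable.
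\end{abstract}

\maketitle

\section{Introduction}

Membranes, colloids and macromolecules with charges of the same sign can attract each other in an ionic solution. The classical Poisson--Boltzmann (PB) theory of point ions cannot account for this \emph{like-charge attraction}: it is a theorem that identical bodies repel in that theory and in its local-density extensions (see \cite{Neu,SC,Trizac}).

The theorem does not apply when the charge of each ion is spread over a sphere. Ali, Bohinc, Mart\'{\i}nez and Maset \cite{ABMM} study such a model, with any number of types of ions, between two uniformly charged planes at distance $D$. They prove that the free energy has a unique minimizer for each $D$. They also single out the question of whether the minimal free energy $F^{\min}(D)$ has a minimum in $D$, since this is the signature of attraction. Attraction is seen numerically in one of their three examples and not in the other two.

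Our purpose is to answer this question by proofs. We fix the radii, the valences and the proportions of the ions, and we vary the bulk concentration $n_0$ and the surface charge density $\sigma$. Formula (\ref{Theta}) below defines a critical concentration $n_*$. The results are the following.

\begin{itemize}
\item \emph{Arbitrary mixtures} (Theorem \ref{main1}). If $n_0>n_*$, then for every $\sigma\neq0$ the pressure changes sign infinitely often and $F^{\min}$ has infinitely many local minima. A countable set of concentrations is left out, and this set is empty when the non-zero radii are equal. If $n_0<n_*$, the planes repel at large distances for almost every $(n_0,\sigma)$.
\item \emph{Equal radii and $n_0<n_*$} (Theorem \ref{main2}). For small $\sigma>0$ the planes repel at every distance. There is a charge $\sigma_*$ at which they attract at all large distances, and for every $\sigma\geq\sigma_*$ they attract at some distance.
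\item \emph{Large surface charge} (Theorems \ref{main3} and \ref{main4}). The ratio $F^{\min}(D)/\sigma^2$ has an explicit limit, independent of valences and concentrations. If the diameters are positive and have a greatest common divisor $d$, the limit has a well between any two large consecutive multiples of $d$. Otherwise it vanishes. The same law holds for the Gibbs measure of the ions in three dimensions, with no mean-field approximation.
\end{itemize}

Attraction in this model was found by solving the integro-differential equation for the potential numerically or approximately (see \cite{MB,SMB}). For ions with smeared charge, charge inversion and layering are computed in \cite{FL,Frydel,dS1}, and oscillating forces in \cite{dS2}. The value $n_*$ is the crossover of Kirkwood \cite{Kirkwood} for the linearized bulk equation (see \cite{Frydel,Adar}). Frydel \cite{Frydel} observes numerically, for Gaussian ions, that the effective charge of a wall can change sign below this crossover. The representation of the force by decay modes and effective charges, which we prove in Proposition \ref{glue}, is predicted by dressed-ion theory (see \cite{KM,UGK}). For point counter-ions, attraction beyond mean field is derived from strong-coupling expansions (see \cite{ST}) and from exact solutions in one dimension (see \cite{TT}). We know of no earlier proof of attraction, or of its absence, for the nonlinear model with spherical ions.

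The bulk modes alone do not determine the force, because a nonlinear double layer could fail to excite any of them. The equation has both advanced and retarded arguments, so the uniqueness theorem for differential equations is not available to rule this out. We rule it out by a unique continuation argument at infinity (Lemma \ref{small}). The results for equal radii come from positivity and from a continuity argument in $D$.

Section~2 recalls the model, and Section~3 collects facts about the potential, the pressure and the decay modes. Section~4 studies a single plane. Sections~5, 6 and 7 prove the three groups of results. Section~8 returns to the examples of \cite{ABMM}, and Section~9 lists what remains open.

\section{The spherical ions model}

\subsection{The free energy}

There are $N$ types of ions. An ion of type $i$ has radius $R_i\geq0$, valence $Z_i\neq0$ and bulk concentration $n_{i0}=c_in_0>0$. Its charge is uniformly distributed on its surface. Ions may overlap, but they cannot cross the planes $x=0$ and $x=D$. We assume
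\[
\sum_iZ_ic_i=0,\qquad R:=\max_iR_i>0,\qquad D>2R .
\]
We call the list of the numbers $R_i,Z_i,c_i$ the \emph{composition}. With $l_B$ the Bjerrum length and $e$ the elementary charge, we set
\[
b_i=4\pi l_Bn_{i0},\qquad k_i=Z_i^2b_i,\qquad \kappa^2=\sum_ik_i,\qquad s=\frac{4\pi l_B\sigma}{e}.
\]
Thus $\kappa^{-1}$ is the Debye length, and the counter-ions are those with $Z_is<0$. Let $J_i=[R_i,D-R_i]$, let $\chi_i$ be the uniform probability measure on $[-R_i,R_i]$ (the Dirac mass if $R_i=0$), and let
\[
M_if(x)=\int f(x+t)\,\chi_i(dt).
\]
The unknowns are the relative concentrations $U_i=n_i/n_{i0}\geq0$, which vanish outside $J_i$. The minimal free energy of \cite{ABMM}, per unit area and in units of $k_BT/4\pi l_B$, is
\begin{equation}\label{primal}
G(D)=\min_U\Big\{\sum_ib_i\int_{J_i}\nu(U_i)+\frac12\int_0^DE^2\Big\},\qquad
E(x)=s+\int_0^x\sum_iZ_ib_iM_iU_i,
\end{equation}
where $\nu(u)=u\log u-u+1$ and $U$ is subject to the electroneutrality condition $E(D)=-s$. In the same units the pressure is $P(D)=-G'(D)$. The planes attract where $P<0$. Reversing the signs of $s$ and of all the $Z_i$ leaves $G$ unchanged.

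\subsection{The critical concentration}

For $z\in\mathbb C$, let
\[
h_i(z)=\int\e^{zt}\chi_i(dt)=\frac{\sinh R_iz}{R_iz},\qquad
K(z)=\sum_ik_ih_i(z)^2,\qquad \Delta(z)=K(z)-z^2,
\]
with $h_i=1$ if $R_i=0$. We define
\begin{equation}\label{Theta}
\Theta=\min_{\lambda>0}\frac{K(\lambda)}{\lambda^2}=\frac{n_0}{n_*},\qquad
\frac1{n_*}=4\pi l_B\min_{\lambda>0}\sum_ic_iZ_i^2\,\frac{h_i(\lambda)^2}{\lambda^2}.
\end{equation}
If all the radii are equal, then
\[
\Theta=(\kappa R/\gamma_*)^2,\qquad \gamma_*=\max_{x>0}\frac{x^2}{\sinh x}\approx1.105 .
\]
From now on the composition is fixed and $\Theta$ serves as the concentration parameter, so that $b_i$ and $k_i$ are fixed multiples of $\Theta$. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $t_\pm=\max\{\pm t,0\}$.

\section{Facts about the minimization problem}

\subsection{The potential}

We also allow $D=\infty$, which describes a single plane. In that case $J_i=[R_i,\infty)$, and all terms and conditions at $x=D$ are omitted. Let $g(t)=\e^{-t}-1+t$. For $\phi\in H^1(0,D)$, let
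\[
I_D(\phi)=\frac12\int_0^D\phi'^2+\sum_ib_i\int_{J_i}g(Z_iM_i\phi),\qquad
\ell_D(\phi)=s\phi(0)+s\phi(D)+\int_0^D\rho_D\phi,
\]
where $\rho_D=\sum_iZ_ib_iM_i\one_{J_i}$. The function $\rho_D$ is bounded and vanishes farther than $2R$ from the planes. It vanishes identically if all the radii are equal. For finite $D$ we have
\begin{equation}\label{dual}
(\ell_D-I_D)(\phi)=s\phi(0)+s\phi(D)-\frac12\int_0^D\phi'^2-\sum_ib_i\int_{J_i}\big(\e^{-Z_iM_i\phi}-1\big).
\end{equation}

\begin{pro}\label{potential}
Let $D_1>2R$ and $D\in[D_1,\infty]$. The functional $\ell_D-I_D$ has a unique maximizer $\phi_D$. It is the only solution in $H^1(0,D)$ of
\begin{equation}\label{PB}
\phi''=-\sum_iZ_ib_iM_iU_i,\qquad U_i=\one_{J_i}\e^{-Z_iM_i\phi},\qquad -\phi'(0)=\phi'(D)=s .
\end{equation}
If $D<\infty$, then $\phi_D$ is symmetric about $D/2$, the corresponding $U$ is the minimizer in (\ref{primal}), and $G(D)=\max(\ell_D-I_D)$. Moreover, with constants independent of $D$ and $s$,
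\begin{gather}
I_D(\phi)\geq c\big(\|\phi'\|_2^2+\min\{\Theta,1\}\|\phi\|_2^2\big),\label{coer}\\
\|\phi_D\|_\infty+\|\phi_D\|_{H^1}\leq C(|s|+\|\rho_D\|_2),\label{bound}\\
\langle I_D'(\phi)-I_D'(\psi),\phi-\psi\rangle\geq c_B\|\phi-\psi\|_{H^1}^2\quad\text{if }\|\phi\|_\infty,\|\psi\|_\infty\leq B.\label{mono}
\end{gather}
The constant in (\ref{coer}) is also independent of $\Theta$.
\end{pro}

\begin{proof}
With $J=[R,D-R]$, we have
\begin{equation}\label{elem}
\|M_i\phi-\phi\|_{L^2(J)}\leq R\|\phi'\|_2,\qquad \|\phi\|_2\leq C\big(\|\phi\|_{L^2(J)}+\|\phi'\|_2\big).
\end{equation}
Choose $i,j$ with $Z_i>0>Z_j$. On $J$ we have
\[
|\phi|\leq(M_i\phi)_-+(M_j\phi)_++|M_i\phi-\phi|+|M_j\phi-\phi|.
\]
Since $g(t)\geq t_-^2/2$, this gives (\ref{coer}). Since $g''$ has a positive lower bound on bounded sets, (\ref{elem}) also gives (\ref{mono}).

Hence $I_D$ is smooth, strictly convex and grows at least quadratically on $H^1$. So $\ell_D-I_D$ has exactly one critical point, which is its maximizer, and (\ref{PB}) is the Euler--Lagrange equation. Uniqueness gives the symmetry, and $I_D(\phi_D)\leq\ell_D(\phi_D)$ gives (\ref{bound}).

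Let $D<\infty$ and let $U$ be admissible in (\ref{primal}). We integrate the inequalities
\[
\nu(U_i)\geq1-\e^{-Z_iM_i\phi}-Z_iU_iM_i\phi,\qquad \tfrac12E^2\geq-E\phi'-\tfrac12\phi'^2,
\]
and we integrate $E\phi'$ by parts. This shows that the free energy of $U$ is at least (\ref{dual}), for every $\phi$. Equality holds for the pair in (\ref{PB}), because $E=-\phi_D'$ for that pair.
\end{proof}

Extend $\phi_D$ affinely beyond $x=D$, with slope $s$. By (\ref{PB}) and (\ref{bound}), its second derivative is bounded uniformly for $D\geq D_1$ and bounded $s$. Compactness and uniqueness then show that $\phi_D$ depends continuously on $(D,s)\in(2R,\infty]\times\R$ in $C^1_{\mathrm{loc}}[0,\infty)$.

\subsection{The pressure}

The first formula below is the contact theorem \cite{HBL} for this model. The second expresses the pressure at the midplane.

\begin{pro}\label{pressure}
The function $G$ is of class $C^1$. With $\phi=\phi_D$ and $m=D/2$,
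\begin{align}
P(D)&=\sum_ib_i\big(U_i(R_i)-1\big)-\frac{s^2}2\label{contact}\\
&=\sum_ib_i\big(U_i(m)-1\big)+\sum_iZ_ib_i\int\chi_i(dt)\int_{m-t}^m\phi'(y+t)U_i(y)\,dy.\label{mid}
\end{align}
\end{pro}

\begin{proof}
By (\ref{dual}), the derivative of $(\ell_t-I_t)(\phi_D)$ with respect to $t$ is
\[
w(t,D)=s\phi_D'(t)-\tfrac12\phi_D'(t)^2-\sum_ib_i\big(\e^{-Z_iM_i\phi_D(t-R_i)}-1\big),
\]
and it is continuous in $(t,D)$. The maximality of $\phi_D$ and $\phi_{D'}$ gives
\[
\int_D^{D'}w(t,D)\,dt\leq G(D')-G(D)\leq\int_D^{D'}w(t,D')\,dt .
\]
Therefore $G'(D)=w(D,D)$, which is (\ref{contact}) by symmetry. Next, $U_i'=-Z_iU_iM_i\phi'$ in $J_i$ and $\phi'(m)=0$. Hence
\begin{align*}
b_i\big(U_i(R_i)-U_i(m)\big)&=Z_ib_i\int\chi_i(dt)\int_{-\infty}^m\phi'(y+t)U_i(y)\,dy,\\
-\frac{s^2}2=\int_0^m\phi'\phi''&=-\sum_iZ_ib_i\int\chi_i(dt)\int_{-\infty}^{m-t}\phi'(y+t)U_i(y)\,dy .
\end{align*}
Substitution in (\ref{contact}) gives (\ref{mid}).
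\end{proof}

\subsection{The decay modes}

Farther than $2R$ from the planes, (\ref{PB}) reads
\begin{equation}\label{bulk}
\mathcal L\phi=\mathcal N(\phi),\qquad
\mathcal L\phi=-\phi''+\sum_ik_iM_i^2\phi,\qquad
\mathcal N(\phi)=\sum_iZ_ib_iM_i\,g(Z_iM_i\phi).
\end{equation}
We have $\mathcal L\e^{zx}=\Delta(z)\e^{zx}$. Let $\mathcal E$ be the set of $\Theta>0$ for which $\Delta$ has a multiple non-real zero. Let $k'\geq0$ be the sum of the $k_i$ with $R_i=0$.

\begin{pro}\label{zeros}
\begin{itemize}
\item[a)] $\Delta$ has no zeros on the imaginary axis. In each vertical strip it has finitely many zeros, and $\Delta(z)=-z^2+O(1)$.
\item[b)] If $\Theta>1$, then $\Delta$ has no real zeros. If $\Theta<1$, it has exactly two positive zeros $\lambda_1<\lambda_2$, and $\Delta'(\lambda_1)<0<\Delta'(\lambda_2)$. All its other zeros in the right half-plane have real part larger than $\lambda_2$.
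\item[c)] $\mathcal E$ is at most countable. It is empty if all the non-zero radii are equal.
\end{itemize}
\end{pro}

\begin{proof}
Part a) follows from $\Delta(\mathrm iy)>0$ for real $y$ and from $|K(z)|\leq K(\Re z)$.

The Taylor coefficients of the even function $K$ are non-negative. So $K(\lambda)/\lambda^2$ is strictly convex on $(0,\infty)$, and it diverges at both ends. This gives the claims on real zeros. Let $\Theta<1$. If $\Re z\in[\lambda_1,\lambda_2]$ and $z\notin\R$, then $|K(z)|\leq(\Re z)^2<|z|^2$. If $\mu\in(\lambda_1,\lambda_2)$, then $|K(z)|<|z|^2$ on the boundary of every tall rectangle $|\Re z|\leq\mu$, $|\operatorname{Im}z|\leq y$. By Rouch\'e's theorem, $\pm\lambda_1$ are the only zeros inside. This proves b).

A multiple zero of $\Delta$ is a critical point of the function $K(z)/(\Theta z^2)$, with critical value $1/\Theta$. This function does not depend on $\Theta$, so $\mathcal E$ is at most countable. If the non-zero radii are equal, take $R$ as the unit of length. A zero then satisfies $(\kappa^2-k')\sinh^2z=z^2(z^2-k')$, and $z^2\notin\R$ if $z\notin\R$. At a multiple non-real zero, logarithmic differentiation gives
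\[
2+\frac{k'}{z^2-k'}=z\coth z=1+2\sum_{n\geq1}\frac{z^2}{z^2+\pi^2n^2}.
\]
The imaginary part of the right-hand side has the strict sign of $\operatorname{Im}z^2$. That of the left-hand side has the opposite sign or vanishes. This is impossible.
\end{proof}

\section{A single plane}

Throughout this section $\phi=\phi_\infty$. By (\ref{PB}), $\phi$ belongs to $H^2(0,\infty)$ and is of class $C^3$ for $x>2R$. In particular, $\phi$ and $\phi'$ tend to zero. We write $\widehat f(z)=\int_\R\e^{zx}f(x)\,dx$. For $x_1>2R$, we let $\zeta$ be the translate of a fixed smooth cutoff, with $\zeta=0$ for $x\leq x_1$ and $\zeta=1$ for $x\geq x_1+1$.

\subsection{Unique continuation at infinity}

The first lemma says that the ions cannot hide a charged plane from all the decay modes at once.

\begin{lem}\label{small}
If $\phi(x)=O(\e^{-\mu x})$ for every $\mu>0$, then $\phi\equiv0$, and so $s=0$.
\end{lem}

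\begin{proof}
\emph{Step 1.} We show that, for all large $n$, there is $\mu_n\in[n,n+1]$ such that
\begin{equation}\label{mult}
\frac{1+\sum_i|h_i(z)|^2}{|\Delta(z)|}\leq C|z|\qquad\text{for }\Re z=\mu_n,
\end{equation}
with $C$ independent of $n$. Write $z^2\Delta=\Delta_1-\Delta_2$, where
\[
\Delta_1(z)=\sum_{R_i>0}k_iR_i^{-2}\sinh^2R_iz,\qquad \Delta_2(z)=z^4-k'z^2 .
\]
Uniformly as $\Re z\to\infty$, the function $\e^{-2Rz}\Delta_1$ tends to a positive constant, $\Delta_1'/\Delta_1\to2R$ and $\Delta_2'/\Delta_2\to0$. On a half-plane $\Re z>\mu_0$ we can therefore write $\Delta_1/\Delta_2=\e^{\theta}$, with $\theta$ analytic and $|\theta'-2R|\leq R$. It follows that
\[
R|z-w|\leq|\theta(z)-\theta(w)|\leq3R|z-w| .
\]
The zeros of $\Delta$ in this half-plane are the points where $\theta\in2\pi\mathrm i\mathbb Z$. They are at least $2\pi/(3R)$ apart, and at each of them $|z|^4$ is comparable to $\e^{2R\Re z}$.

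Let $d(z)$ be the distance from $z$ to the zeros, and let $\Re z>\mu_0+1$. The image under $\theta$ of the unit disc around $z$ contains the disc of radius $R$ around $\theta(z)$. Hence $\operatorname{dist}(\theta(z),2\pi\mathrm i\mathbb Z)\geq R\min\{1,d(z)\}$, and
\[
|z^2\Delta(z)|\geq c\max\{|\Delta_1(z)|,|\Delta_2(z)|\}\min\{1,d(z)\}.
\]
Put $Y=\e^{Rn/2}$. The zeros with $n-1\leq\Re z\leq n+2$ have modulus comparable to $Y$, so there are at most $CY$ of them. Choose $\mu_n\in[n,n+1]$ at distance at least $c/Y$ from their real parts. If $\Re z=\mu_n$ and $d(z)<1$, then $|z|\geq cY$. Thus $\min\{1,d(z)\}\geq c/|z|$ on the whole line. Finally,
\[
|z|^2\Big(1+\sum_i|h_i(z)|^2\Big)\leq C\big(|z|^2+\e^{2R\Re z}\big)\leq C\max\{|\Delta_1(z)|,|\Delta_2(z)|\},
\]
and (\ref{mult}) follows.

\emph{Step 2.} We show that $\phi$ vanishes for large $x$. Let $\psi=\zeta\phi$ and $v_i=M_i\psi$. By (\ref{bulk}), $\mathcal L\psi=\mathcal N(\psi)+r$, where $r$ is of class $C^1$ and is supported in $[x_1-2R,x_1+1+2R]$. Therefore
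\[
\widehat v_j=\sum_iZ_ib_i\frac{h_ih_j}{\Delta}\,\widehat{g(Z_iv_i)}+\frac{h_j}{\Delta}\,\widehat r .
\]
By (\ref{mult}) and Plancherel's theorem on the line $\Re z=\mu_n$,
\[
\sum_j\|\e^{\mu_nx}v_j\|_2\leq C\sum_i\big\|\e^{\mu_nx}\big(g(Z_iv_i)\big)'\big\|_2+C\|\e^{\mu_nx}r'\|_2 .
\]
This estimate loses one derivative. The loss is harmless because $g'(0)=0$, so that
\[
\big|\big(g(Z_iv_i)\big)'\big|\leq C\|\psi'\|_\infty|v_i| .
\]
The constants depend neither on $n$ nor on $x_1$, and the norms are finite by hypothesis. Moreover, $\|\psi'\|_\infty\to0$ as $x_1\to\infty$. We fix $x_1$ so large that the first sum on the right can be absorbed on the left. Then
\[
\|\e^{\mu_nx}v_j\|_2\leq C\|r'\|_2\,\e^{\mu_n(x_1+1+2R)} .
\]
Letting $n\to\infty$, we find $v_j=0$ for $x>x_1+1+2R$. By (\ref{PB}), $\phi''$ vanishes for large $x$, and so does $\phi$.

\emph{Step 3.} Let $x_0\geq0$ be the least number such that $\phi=0$ on $[x_0,\infty)$, and suppose $x_0>0$. We have $U_i=1$ on $[x_0+R_i,\infty)$. For $x$ slightly smaller than $x_0+2R$, equation (\ref{PB}) therefore reduces to
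\[
\sum_{R_i=R}Z_ib_i\int_{x-R}^{x_0+R}(U_i-1)=0 .
\]
Differentiation gives $\sum_{R_i=R}Z_ib_i(\e^{-Z_iu}-1)=0$, where $u=(2R)^{-1}\int_{x-2R}^{x_0}\phi$. Each term has the sign of $-u$, so $u=0$. A second differentiation gives $\phi(x-2R)=0$. This contradicts the choice of $x_0$.
\end{proof}

\subsection{The tail of the potential}

The contour argument in the second lemma is standard for equations with advanced and retarded arguments (see \cite{MP}). Lemma \ref{small} guarantees that the resulting expansion is not empty.

\begin{lem}\label{tail}
If $\phi\not\equiv0$, there are $\alpha>\eta>0$ such that
\begin{equation}\label{expansion}
\phi(x)=\sum_{\Delta(\lambda)=0,\ \Re\lambda=\alpha}A_\lambda(x)\e^{-\lambda x}+O(\e^{-(\alpha+\eta)x}).
\end{equation}
Here $A_\lambda$ is a polynomial of degree less than the multiplicity of $\lambda$, and the $A_\lambda$ are not all zero.
\end{lem}

\begin{proof}
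Fix $x_1$, and let $\psi=\zeta\phi$ and $f=\mathcal L\psi$. Then $f=0$ for $x<0$. By (\ref{bulk}), $|\phi''|$ and hence $|\phi'|$ are at most $C\|\phi\|_\infty$ for $x\geq2R$, so $\|f\|_\infty\leq C\|\phi\|_\infty$.

Let $\mu>0$ be smaller than the real parts of all the zeros of $\Delta$ in the right half-plane. By Proposition \ref{zeros}~a), $\psi=\Gamma*f$, where $\widehat\Gamma=1/\Delta$ and $\e^{\mu|x|}\Gamma\in L^1$. Given $\varepsilon>0$, there is $x_2$ such that
\begin{equation}\label{eps}
|f(x)|\leq\varepsilon\sup_{|y-x|\leq2R}|\psi(y)|\qquad\text{for }x\geq x_2 .
\end{equation}
The weight $w=\min\{\e^{\mu x},n\}$ satisfies $w(x)\leq\e^{\mu|x-y|}w(y)$. Hence
\[
\|w\psi\|_\infty\leq C\|wf\|_\infty\leq C\varepsilon\|w\psi\|_\infty+C\e^{\mu x_2}\|f\|_\infty .
\]
We take $\varepsilon$ small and let $n\to\infty$. This gives
\begin{equation}\label{decay}
|\phi(x)|\leq C\|\phi\|_\infty\e^{-\mu x}.
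\end{equation}
By (\ref{decay}) and Lemma \ref{small}, the number $\alpha=\sup\{\mu:\phi=O(\e^{-\mu x})\}$ is positive and finite.

Suppose now that $|\phi|\leq B\e^{-\mu x}$ for some $\mu>0$. Since $\mathcal N$ is quadratic at zero, $|f|\leq C(B+B^2)\e^{-2\mu x}$. In the inversion formula for $\widehat\psi=\widehat f/\Delta$, we can thus move the contour to any line $\Re z=\beta\in(0,2\mu)$ that contains no zeros. We obtain
\begin{equation}\label{res}
\phi(x)=-\sum_{0<\Re\lambda<\beta}\operatorname*{Res}_{z=\lambda}\frac{\widehat f(z)\e^{-zx}}{\Delta(z)}+O\big((B+B^2)\e^{-\beta x}\big),\qquad x\geq0 .
\end{equation}
Take $\mu\in(\alpha/2,\alpha)$ and $\beta$ slightly larger than $\alpha$. A non-zero sum of terms $A_\lambda(x)\e^{-\lambda x}$ with $\Re\lambda=a$ is not $o(\e^{-ax})$. By the definition of $\alpha$, the terms with $\Re\lambda<\alpha$ all vanish, and those with $\Re\lambda=\alpha$ do not all vanish.
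\end{proof}

Below the critical concentration, the coefficient of the first mode plays the role of an effective charge of the plane. The third lemma describes it. We shall use the operator
\[
\mathcal K\psi=\sum_ik_iM_i(\one_{J_i}M_i\psi).
\]
It preserves positivity, and $\mathcal K\e^{\mu x}\leq K(\mu)\e^{\mu x}$ for real $\mu$.

\begin{lem}\label{amplitude}
For $\Theta<1$, the limit $A(\Theta,s)=\lim_{x\to\infty}\e^{\lambda_1x}\phi(x)$ exists. It is real-analytic on $(0,1)\times\R$ and is not identically zero. For fixed $\Theta$ and $\lambda_1<\beta<\min\{2\lambda_1,\lambda_2\}$, we have, locally uniformly in $s$,
\begin{equation}\label{uniform}
|A|\leq C\|\phi\|_\infty,\qquad|\phi(x)-A\e^{-\lambda_1x}|\leq C\|\phi\|_\infty\e^{-\beta x}.
\end{equation}
\end{lem}

\begin{proof}
Fix $(\Theta_0,s_0)$ and $\mu\in(\beta/2,\lambda_1)$. The equation $I_\infty'(\phi)=\ell_\infty$ is analytic in $(\Theta,s,\phi)$, and its linearization is invertible by (\ref{mono}). By the implicit function theorem, $\phi$ extends holomorphically, with values in $H^1$, to a complex neighborhood of $(\Theta_0,s_0)$.

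If the neighborhood is small, (\ref{eps}) holds throughout it with a single $x_2$, where $f$ is computed with the operator $\mathcal L$ of $\Theta_0$. Indeed, $\phi$ is uniformly small for large $x$, and the change in $\mathcal L$ is a small multiple of $\sum_ik_iM_i^2$. So (\ref{decay}) holds uniformly in the neighborhood. Now compute $f$ with the operator $\mathcal L$ of $\Theta$. Then $f=O(\e^{-2\mu x})$ uniformly, so $-\widehat f(\lambda_1)/\Delta'(\lambda_1)$ is holomorphic. By (\ref{res}), it equals $A$ for real parameters, and (\ref{uniform}) holds.

Let $\Theta$ be small and $s\in\{0,\Theta\}$. By (\ref{coer}) and $\|\phi\|_\infty^2\leq2\|\phi\|_2\|\phi'\|_2$,
\[
c\sqrt\Theta\,\|\phi\|_\infty^2\leq I_\infty(\phi)\leq\ell_\infty(\phi)\leq C\Theta\|\phi\|_\infty .
\]
Both potentials are thus $O(\sqrt\Theta)$, and their difference $v$ satisfies $|v''|\leq2\mathcal K|v|$. Let $\mu\in(\lambda_1,\lambda_2)$ now be the minimum point in (\ref{Theta}). If $A$ vanished for both values of $s$, then $B=\sup\e^{\mu x}|v|$ would be finite, by Lemma \ref{tail} and Proposition \ref{zeros}~b). Two integrations from infinity would give $B\leq2\Theta B$, and so $v=0$. This is impossible, since $v'(0)\neq0$.
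\end{proof}

\section{Two planes at a large distance}

The pressure between distant planes can be read from the tail of a single plane.

\begin{pro}\label{glue}
Let $\alpha>\eta>0$, and let $p(x)=\sum_\lambda A_\lambda\e^{-\lambda x}$, where $\lambda$ runs over zeros of $\Delta$ with real part $\alpha$ and the $A_\lambda$ are constants. Suppose that $|A_\lambda|\leq B$ and $|\phi_\infty-p|\leq B\e^{-(\alpha+\eta)x}$ for $x\geq0$. Then, for $D\geq8R$,
\begin{equation}\label{law}
\Big|P(D)+\sum_\lambda\lambda\Delta'(\lambda)A_\lambda^2\e^{-\lambda D}\Big|\leq CB^2\e^{-(\alpha+\eta/2)D}.
\end{equation}
The constant $C$ is uniform for bounded $s$ and $B$.
\end{pro}

\begin{proof}
We have $|\phi_\infty|\leq CB\e^{-\alpha x}$. By (\ref{bulk}), the same bound holds for $\phi_\infty''$ and $\phi_\infty'$ when $x\geq2R$. Let $\phi^\flat(x)=\phi_\infty(D-x)$, and insert $\phi_\infty+\phi^\flat$ in (\ref{PB}). The error is $O(B\e^{-\alpha D})$ in the boundary conditions and within $2R$ of the planes. Elsewhere it equals
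\[
\sum_iZ_ib_iM_i\big[(\e^{-Z_iM_i\phi_\infty}-1)(\e^{-Z_iM_i\phi^\flat}-1)\big]=O(B^2\e^{-\alpha D}).
\]
By (\ref{bound}) and (\ref{mono}), $\|\phi_D-\phi_\infty-\phi^\flat\|_\infty\leq CB\sqrt D\,\e^{-\alpha D}$.

Let $m=D/2$ and $q(x)=p(x)+p(D-x)$. For $|x-m|\leq4R$ we obtain
\[
q=O(B\e^{-\alpha m}),\qquad\phi_D-q=O(B\e^{-(\alpha+\eta)m}).
\]
For $|x-m|\leq2R$ we have $\mathcal Lq=0$ and $\mathcal L\phi_D=O(B^2\e^{-2\alpha m})$. So the same estimates hold there for the second derivatives, and then for the first derivatives.

We expand (\ref{mid}) in powers of $\phi_D$. The linear terms add up to $-\phi_D(m)\sum_iZ_ib_i=0$. Since $\phi_D'(m)=0$, the quadratic terms add up to $Q(\phi_D)$, where
\[
Q(\psi)=\frac12\sum_ik_i\big(M_i\psi(m)\big)^2-\frac12\psi'(m)^2-\sum_ik_i\int\chi_i(dt)\int_{m-t}^m\psi'(y+t)M_i\psi(y)\,dy .
\]
The remaining terms are $O(B^3\e^{-3\alpha m})$. Hence $P(D)=Q(q)+O(B^2\e^{-(2\alpha+\eta)m})$.

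It remains to compute $Q(q)$. Let $\psi_z(x)=\e^{z(x-m)}$. For $z+w\neq0$,
\[
\int\chi_i(dt)\int_{m-t}^m\psi_z'(y+t)M_i\psi_w(y)\,dy=\frac{z\,h_i(w)\big(h_i(z)-h_i(w)\big)}{z+w},
\]
and therefore
\[
Q(\psi_z+\psi_w)-Q(\psi_z)-Q(\psi_w)=\frac{z\Delta(w)+w\Delta(z)}{z+w}.
\]
If $z$ and $w$ are zeros of $\Delta$, this vanishes unless $w=-z$. In that case it equals $-z\Delta'(z)$, by continuity. Since $q=\sum_\lambda A_\lambda\e^{-\lambda m}(\psi_\lambda+\psi_{-\lambda})$, we conclude that $Q(q)=-\sum_\lambda\lambda\Delta'(\lambda)A_\lambda^2\e^{-\lambda D}$.
\end{proof}

We now have all the ingredients for the first main result.

\begin{Thm}\label{main1}
Consider any composition with $R>0$.
\begin{itemize}
\item[a)] Let $\Theta>1$ and $\Theta\notin\mathcal E$. For every $s\neq0$ there is $\alpha>0$ such that
\[
\liminf_{D\to\infty}\e^{\alpha D}P(D)<0<\limsup_{D\to\infty}\e^{\alpha D}P(D).
\]
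The limit $G(\infty)$ exists, and $G$ has local minima with $G(D)<G(\infty)$ at arbitrarily large $D$. If all the counter-ions have radius $R$, then $G$ has an absolute minimum.
\item[b)] Let $\Theta<1$. For every $s$,
\[
\lim_{D\to\infty}\e^{\lambda_1D}P(D)=\lambda_1|\Delta'(\lambda_1)|\,A(\Theta,s)^2 .
\]
For $\Theta$ outside a discrete subset of $(0,1)$, this limit is positive except at isolated values of $s$.
\item[c)] If $\Theta<1$, $\Theta\notin\mathcal E$, $s\neq0$ and $A(\Theta,s)=0$, then $P(D)<0$ at arbitrarily large $D$.
\end{itemize}
\end{Thm}

\begin{proof}
Part b) follows from Lemma \ref{amplitude} and Proposition \ref{glue}, with $p=A\e^{-\lambda_1x}$. For the last claim, choose $s_1$ such that $A(\cdot,s_1)\not\equiv0$ and discard the zeros of this analytic function.

In a) and c) we have $\phi_\infty\not\equiv0$, and all the zeros of $\Delta$ are simple. By Lemma \ref{tail} and Proposition \ref{glue},
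\[
\e^{\alpha D}P(D)=\Phi(D)+o(1),\qquad\Phi(D)=-\sum_{\Re\lambda=\alpha}\lambda\Delta'(\lambda)A_\lambda^2\,\e^{-\mathrm iD\operatorname{Im}\lambda}.
\]
The frequencies are distinct, so $\Phi$ is a non-zero real almost periodic function. Its mean value is the term with real $\lambda$, if there is one. The mean is therefore zero in a). It is non-positive in c), since $\alpha\neq\lambda_1$ and $\Delta'(\lambda_2)>0$. A non-zero almost periodic function with non-positive mean has a negative lower limit at infinity. This proves c) and, applied to $\pm\Phi$, the first claim in a).

Integrating (\ref{law}), we see in the same way that $G(D)-G(\infty)=\int_D^\infty P$ takes both signs at arbitrarily large $D$ in case a). This gives the local minima. Finally, electroneutrality forces $\int U_i\geq c|s|$ for some type of counter-ion. If all these types have radius $R$, Jensen's inequality in (\ref{primal}) shows that $G(D)\to\infty$ as $D\to2R$. The infimum of $G$ is then attained.
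\end{proof}

\section{Ions of equal radii}

When all the radii equal $R$, we can also treat finite distances below the critical concentration. The number of types and their valences remain arbitrary. By reversing all the charges if necessary, we assume $s>0$. We drop the index from $M_i$, $J_i$ and $\chi_i$, and we set
\[
u=M\phi,\qquad\Pi(t)=\sum_ib_i(\e^{-Z_it}-1).
\]
Then $\Pi(0)=\Pi'(0)=0$, $\Pi''(0)=\kappa^2$ and $\Pi''\geq c>0$. Equations (\ref{PB}) and (\ref{contact}) become
\begin{equation}\label{equal}
\phi''=M\big(\one_J\Pi'(u)\big),\qquad P(D)=\Pi(u(R))-\frac{s^2}2 .
\end{equation}

\subsection{Charge inversion implies attraction}

We start with an estimate for narrow gaps.

\begin{lem}\label{narrow}
If $\delta=D-2R\leq1$, then $\min_Ju\geq(\Pi')^{-1}(2s/\delta)-Cs\sqrt\delta$, with $C$ independent of $s$ and $\delta$.
\end{lem}

\begin{proof}
In (\ref{primal}), take $U_j=1+2s/(|Z_j|b_j\delta)$ on $J$ for one type of counter-ion, and $U_i=1$ on $J$ for the other types. Then $|E|\leq s$. Since $\nu(1+t)\leq t^2/2$ for $t\geq0$, we get $\frac12\|\phi_D'\|_2^2\leq G(D)\leq Cs^2/\delta$. Hence $|u'|\leq Cs/\sqrt\delta$, and $u$ varies by at most $Cs\sqrt\delta$ on $J$. Finally, $\int_J\Pi'(u)=2s$, so $\Pi'(u)=2s/\delta$ at some point of $J$.
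\end{proof}

\begin{lem}\label{inversion}
If $\phi_\infty$ takes a negative value, then $P(D)<0$ for some $D$.
\end{lem}

\begin{proof}
If $M\phi_\infty$ were non-negative on $[R,\infty)$, then $\phi_\infty$ would be convex by (\ref{equal}), and hence non-negative. So $M\phi_\infty$ is negative somewhere, and $\min_JM\phi_D<0$ for large $D$. By Lemma \ref{narrow}, this minimum is positive for $D$ close to $2R$. By continuity, we can choose $D$ so that it is zero.

For this $D$, the functions $\phi=\phi_D$ and $u$ are convex and symmetric. The zero set of $u$ is thus an interval $[m-a,m+a]$, and it is not all of $J$ because $s>0$. If $a>0$, then $u''=M^2(\one_J\Pi'(u))$ would be positive at interior points of this interval close to its ends, which is absurd. Hence $u>0$ on $J\setminus\{m\}$ and $u(m)=0$. In particular $\phi''(m)>0$, and $\phi'(x)$ has the strict sign of $x-m$. Formula (\ref{mid}) reads
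\[
P(D)=-\int\chi(dt)\int_{m-t}^m\phi'(y+t)\one_J(y)\Pi'(u(y))\,dy .
\]
In the inner integral, $y+t-m$ has the sign of $t$. So the oriented inner integral is positive for every $t\neq0$, and $P(D)<0$.
\end{proof}

The next lemma locates the onset of charge inversion. We write $A(s)$ for $A(\Theta,s)$.

\begin{lem}\label{critical}
Let $\Theta<1$. For small $s>0$ we have $A(s)\geq cs$. The set $\Sigma=\{s>0:\phi_\infty\geq0\}$ has a largest element $s_*$. It satisfies $A(s_*)=0$ and
\begin{equation}\label{sstar}
R\,\Pi'(Rs_*/24)\leq s_* .
\end{equation}
\end{lem}

\begin{proof}
Let $\phi=\phi_\infty$ and $w=\Pi'(u)/u>0$, with $w=\kappa^2$ where $u=0$. Then $\phi=\mathcal T\phi$, where
\[
\mathcal T\psi(x)=\int_x^\infty(y-x)\,M(\one_JwM\psi)(y)\,dy .
\]
The linear operator $\mathcal T$ preserves positivity. Let $s$ be small. By (\ref{bound}), $\|\phi\|_\infty\leq Cs$, and by (\ref{uniform}), $|w-\kappa^2|\leq Cs\,\e^{-\lambda_1x}$. Take $\beta$ as in Lemma \ref{amplitude}, and let $\|\psi\|_*=\sup_{x\geq0}\e^{\beta x}|\psi|$. In this norm,
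\[
\|\mathcal T\|\leq(1+Cs)K(\beta)/\beta^2\leq1-c .
\]
Let $f_1=\e^{-\lambda_1x}$. Since $\Delta(\lambda_1)=0$, we have $\mathcal Tf_1-f_1=O(\e^{-2\lambda_1x})$. The function $v=\phi-Af_1$ has finite norm and solves $v=\mathcal Tv+A(\mathcal Tf_1-f_1)$. Hence $\|v\|_*\leq C|A|$, and
\[
s=\int_J\Pi'(u)\leq C|A| .
\]
If $A<0$, then $\|\phi_+\|_*<\infty$, and $\phi_+\leq\mathcal T\phi_+$ forces $\phi_+=0$. This would give $s\leq0$. So $A\geq cs$, and the same argument now forces $\phi_-=0$. Thus $\Sigma$ contains all small $s>0$.

Next, let $s$ be any element of $\Sigma$. Then $\phi$ is convex and non-increasing, and so is $u$. By (\ref{equal}), $\phi''\leq s/(2R)$. It follows that $\phi'(x)\leq-s(2R-x)/(2R)$, and so $\phi(x)\geq s(2R-x)^2/(4R)$ on $[0,2R]$. Therefore $u(2R)\geq Rs/24$, and
\[
s\geq\int_R^{2R}\Pi'(u)\geq R\,\Pi'(Rs/24).
\]
Since $\Pi'$ grows exponentially, $\Sigma$ is bounded. By continuity it contains its supremum $s_*$, and clearly $A(s_*)\geq0$. If $A(s_*)>0$, the corresponding potential is positive everywhere, being non-increasing. By (\ref{uniform}) and continuity, it remains positive for $s$ slightly larger than $s_*$. This contradicts the definition of $s_*$.
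\end{proof}

\subsection{Attraction below the critical concentration}

\begin{Thm}\label{main2}
Suppose that all the radii are equal and that $\kappa R<\gamma_*$. Let $s_*$ be as in Lemma \ref{critical}.
\begin{itemize}
\item[a)] For all sufficiently small $s>0$, we have $P(D)>0$ for every $D>2R$. In particular, $G$ has no local minimum.
\item[b)] For $s=s_*$, the function $\e^{\lambda_2D}P(D)$ has a negative limit as $D\to\infty$, and $G$ has an absolute minimum.
\item[c)] For every $s>s_*$, we have $P(D)<0$ for some $D$, and $G$ has a local minimum.
\end{itemize}
\end{Thm}

\begin{proof}
Recall that $G(D)\to\infty$ as $D\to2R$. So only the claims on $P$ need a proof. Part c) is Lemma \ref{inversion}.

For b), write the leading part of (\ref{expansion}) as $x^j\Phi(x)\e^{-\alpha x}$, with $\Phi$ almost periodic and non-zero. Since $\phi_\infty\geq0$, we have $\Phi\geq0$. So $\Phi$ has a positive mean, and $\alpha$ is itself a zero of $\Delta$. Since $A(s_*)=0$, we get $\alpha=\lambda_2$. This zero is simple and is the only one with its real part. Proposition \ref{glue} gives
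\[
\e^{\lambda_2D}P(D)\to-\lambda_2\Delta'(\lambda_2)A_{\lambda_2}^2<0 .
\]

For a), we treat three ranges of $D$. By (\ref{uniform}), Proposition \ref{glue} applies with $B=Cs$, and $A(s)\geq cs$ by Lemma \ref{critical}. Hence there is $D_2$ such that $P(D)>0$ for $D\geq D_2$ and all small $s$.

For $\delta=D-2R\leq1$, Lemma \ref{narrow} gives $u(R)\geq\min\{1,cs/\delta\}-Cs$. Since $\Pi(t)\geq ct^2$, formula (\ref{equal}) shows that there is $D_1>2R$ such that $P(D)>0$ for $D\leq D_1$ and all small $s$.

Finally, let $D\in[D_1,D_2]$, and let $\psi$ solve $\psi''=\mathcal K\psi$ with $-\psi'(0)=\psi'(D)=1$. This problem is coercive by (\ref{elem}), and $\phi_D/s$ solves it up to an error $O(s)$ by (\ref{bound}). Hence, uniformly in $D$,
\begin{equation}\label{linear}
2P(D)/s^2=\kappa^2\big(M\psi(R)\big)^2-1+O(s).
\end{equation}
To find the sign, consider the equation
\[
\omega(x)=1+\int_0^x(x-y)\,\mathcal K\omega(y)\,dy,\qquad 0\leq x\leq D .
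\]
Let $\mu$ be the minimum point in (\ref{Theta}). The integral operator preserves positivity and has norm at most $\Theta<1$ for the norm $\sup\e^{-\mu x}|\omega|$. So there is a solution with $1\leq\omega\leq\e^{\mu x}/(1-\Theta)$. Put
\[
X=\kappa M\omega(R),\qquad Y=\kappa M\omega(D-R),\qquad S=\omega'(D)>0 .
\]
Multiplying $\omega''=\mathcal K\omega$ by $\omega'$ and integrating, we find $S^2=Y^2-X^2$. Since $\omega'(0)=0$, we have $\psi(x)=(\omega(x)+\omega(D-x))/S$. Therefore
\[
\kappa^2\big(M\psi(R)\big)^2-1=\frac{(X+Y)^2}{Y^2-X^2}-1=\frac{2X}{Y-X}\geq2(1-\Theta)\e^{-\mu D_2}.
\]
By (\ref{linear}), $P>0$ on $[D_1,D_2]$ for all small $s$.
\end{proof}

For equal radii, the constant $\gamma_*$ is thus an exact threshold. If $\kappa R>\gamma_*$, then $F^{\min}$ has an absolute minimum for every $\sigma\neq0$. If $\kappa R<\gamma_*$, then $F^{\min}$ is strictly decreasing for small $\sigma\neq0$.

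\section{Large surface charge}

We return to arbitrary compositions and concentrations. We call the diameters \emph{commensurable} if they are all positive and have rational ratios. In that case, let $d$ be the largest number such that every $2R_i$ is an integer multiple of $d$. For $D=(n+\tau)d\geq4R$, with $n$ an integer and $0\leq\tau\leq1$, let
\begin{equation}\label{W}
W(D)=\frac d6\left(\frac{(1-\tau)^3}{n}+\frac{\tau^3}{n+1}\right).
\end{equation}
If the diameters are not commensurable, let $W(D)=0$.

\subsection{The limit of the free energy}

The function $W$ comes from the potentials that have zero average on every ion. Let
\[
V=\{\psi\in H^1(0,D):M_i\psi=0\text{ on }J_i\text{ for all }i\}.
\]
The periodicity argument in the next proof is an elementary case of the theorem of Fine and Wilf \cite{FW}.

\begin{lem}\label{invisible}
Let $D\geq4R$. If $\psi\in H^1(0,D)$ and $Z_iM_i\psi\geq0$ on $J_i$ for all $i$, then $\psi\in V$. Moreover,
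\[
\max_{\psi\in V}\Big\{\psi(0)+\psi(D)-\frac12\int_0^D\psi'^2\Big\}=W(D).
\]
\end{lem}

\begin{proof}
Let $Z_i>0>Z_j$. On the non-empty interval $[R_i+R_j,D-R_i-R_j]$ we have $0\leq M_jM_i\psi=M_iM_j\psi\leq0$. The continuous function $M_i\psi\geq0$ thus has zero average on a family of intervals that cover $J_i$. So it vanishes on $J_i$. The same holds for $M_j\psi$, and hence $\psi\in V$.

If some radius is zero, then $V=\{0\}$. Otherwise, every $\psi\in V$ has period $2R_1$ and can be extended periodically to $\R$. Then $M_i\psi$ has period $2R_1$ and vanishes on an interval of length $D-2R_i\geq2R_1$, so it vanishes everywhere. This means that a primitive of $\psi$ has all the periods $2R_i$. If the diameters are not commensurable, the primitive is constant and $V=\{0\}$. If they are commensurable, $V$ consists of the functions with period $d$ and zero mean over a period.

In the latter case we rescale so that $d=1$. For $\psi\in V$ we have $\psi(a)=\int_0^1(x-\frac12)\psi'(a+x)\,dx$. Using this with $a=0$ and $a=\tau$, we write the functional as $\int_0^1(f\psi'-\frac12w\psi'^2)$, where
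\[
(f,w)=(2x-\tau,\ n+1)\ \text{ on }(0,\tau),\qquad(f,w)=(2x-\tau-1,\ n)\ \text{ on }(\tau,1).
\]
The pointwise maximum is attained at $\psi'=f/w$. This choice is admissible, because $f$ has zero mean on each of the two intervals. The maximum is $\frac12\int_0^1f^2/w$, which equals (\ref{W}).
\end{proof}

\begin{Thm}\label{main3}
For every composition, every $\Theta>0$ and every $D\geq4R$,
\[
\lim_{|s|\to\infty}\frac{G(D)}{s^2}=W(D).
\]
Suppose that the diameters are commensurable, and let $n\geq4R/d$ be an integer. For all large $|s|$, the function $G$ has a local minimum in $(nd,(n+1)d)$, and $P(D)\leq-s^2/(12n)$ at some point of this interval.
\end{Thm}

\begin{proof}
We may assume $s>0$. Taking $\phi=s\psi$ with $\psi\in V$ in (\ref{dual}), we get $G(D)\geq s^2W(D)$.

By (\ref{bound}), $\psi_s=\phi_D/s$ is bounded in $H^1$ as $s\to\infty$. Every sequence of values of $s$ has a subsequence along which $\psi_s$ converges to some $\psi$, uniformly and weakly in $H^1$. We have $I_D(\phi_D)\leq\ell_D(\phi_D)\leq Cs^2$. If $Z_iM_i\psi$ were negative at a point of $J_i$, then $I_D(\phi_D)$ would grow exponentially in $s$. Hence $\psi\in V$, by Lemma \ref{invisible}. By (\ref{dual}),
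\[
\frac{G(D)}{s^2}\leq\psi_s(0)+\psi_s(D)-\frac12\int_0^D\psi_s'^2+\frac{D\sum_ib_i}{s^2},
\]
and the upper limit of the right-hand side is at most $W(D)$.

In the commensurable case we have $n\geq2$, and
\begin{equation}\label{well}
W\big((n+\tfrac12)d\big)<\frac d{24n},\qquad W(nd)>W\big((n+1)d\big)>\frac d{12n}.
\end{equation}
This gives the local minimum. The mean value theorem on $[(n+\frac12)d,(n+1)d]$ gives the bound on $P$.
\end{proof}

\subsection{The Coulomb gas}

We now drop the mean-field approximation. Assume that the radii are positive and the valences are integers. Let $\mathbb T=(\R/L\mathbb Z)^2$. A configuration consists of $N_i$ charged spheres of type $i$, for each $i$, with centers in $J_i\times\mathbb T$. We require
\[
\sum_iZ_iN_i=-2\sigma L^2/e,
\]
and we let $L$ run over the values for which this equation has integer solutions. Let $\varrho$ be the charge distribution of the spheres and the planes, in units of $e$. Let $\mathbf E$ be the square-integrable gradient field on $\R\times\mathbb T$ with $\operatorname{div}\mathbf E=4\pi l_B\varrho$. The Coulomb energy, in units of $k_BT$ and without the self-energies, is
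\[
H=\frac1{8\pi l_B}\int|\mathbf E|^2-\sum_iN_i\varepsilon_i,\qquad\varepsilon_i=\frac{l_BZ_i^2}{2R_i}.
\]
Given fugacities $z_i>0$, the partition function and the grand potential per unit area are
\[
\Xi_L=\sum_{(N_i)}\prod_i\frac{z_i^{N_i}}{N_i!}\int\e^{-H},\qquad\Omega_L(D)=-\frac{4\pi l_B}{L^2}\log\Xi_L,
\]
where the integral is over the centers. To compare $\Omega_L$ with $G$ we use two classical tools, the positivity of the field energy and Jensen's inequality (see \cite{Onsager,Kennedy}).

\begin{Thm}\label{main4}
For every $l_B>0$, all fugacities and every $D\geq4R$, we have, as $|s|\to\infty$,
\[
s^2W(D)-C\leq\liminf_{L\to\infty}\Omega_L(D)\leq\limsup_{L\to\infty}\Omega_L(D)\leq s^2W(D)+o(s^2).
\]
In particular, suppose that the diameters are commensurable, and let $n\geq4R/d$ be an integer. For all large $|s|$ and then all large $L$,
\[
\min\big\{\Omega_L(nd),\Omega_L((n+1)d)\big\}-\Omega_L\big((n+\tfrac12)d\big)\geq\frac{s^2d}{24n}.
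\]
\end{Thm}

\begin{proof}
Let $\psi$ be the maximizer in Lemma \ref{invisible}, extended by constants outside $[0,D]$, and let $\varphi=s\psi(x)$. By Archimedes' theorem, the average of $\varphi$ on a sphere of type $i$ is the value of $M_i\varphi$ at its center, which is zero. Hence, for every configuration,
\[
\frac12\int|\mathbf E|^2\geq-\int\mathbf E\cdot\nabla\varphi-\frac12\int|\nabla\varphi|^2=4\pi l_B\int\varphi\,d\varrho-\frac12\int|\nabla\varphi|^2=L^2s^2W(D).
\]
Summing over all $N_i\geq0$, we get $\Omega_L(D)\geq s^2W(D)-4\pi l_BD\sum_iz_i\e^{\varepsilon_i}$.

For the upper bound, fix $s$ and let $U$ and $E$ be the minimizer and its field in (\ref{primal}). The real numbers $L^2n_{i0}\int U_i$ satisfy the neutrality equation. Its integer solutions form a lattice in the same hyperplane. So, for large $L$, we can choose a neutral family of positive integers $N_i=L^2n_{i0}\int U_i+O(1)$. Place the centers independently, with densities $p_i=U_i/(L^2\int U_i)$. Jensen's inequality and $N_i!\leq N_i^{N_i}$ give
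\[
-\log\Xi_L\leq\frac1{8\pi l_B}\,\mathbb E\int|\mathbf E|^2+\sum_i\int N_ip_i\log\frac{N_ip_i}{z_i}.
\]
The last sum is at most $L^2\sum_in_{i0}\int_{J_i}(\nu(U_i)+CU_i)+o(L^2)$, with $C$ independent of $s$.

We expand $\mathbf E$ in a Fourier series on $\mathbb T$. The zero mode is normal to the planes and is supported in $0\leq x\leq D$. It has expectation $E(x)+O(L^{-2})$ and variance $O(L^{-2})$. So it contributes $L^2\int_0^DE^2+O(1)$ to $\mathbb E\int|\mathbf E|^2$. In the other modes the planes do not appear, and the fields of different spheres are independent with zero mean. Only the diagonal terms remain. With $\xi=(k,p)$ and $p\in(2\pi/L)\mathbb Z^2$, a sphere of type $i$ contributes
\[
\frac{(4\pi l_BZ_i)^2}{L^2}\sum_{p\neq0}\int_\R\frac{\sin^2(R_i|\xi|)}{R_i^2|\xi|^4}\,\frac{dk}{2\pi}\leq\frac C{L^2}\sum_{p\neq0}\frac1{|p|(1+|p|^2)}\leq C .
\]
Altogether, with $C$ independent of $s$,
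\[
\limsup_{L\to\infty}\Omega_L(D)\leq G(D)+C\sum_i\int U_i .
\]
Since $b_i\int_{J_i}\nu(U_i)\leq G(D)=O(s^2)$ and $\nu$ is superlinear, $\int U_i=o(s^2)$. Theorem \ref{main3} and (\ref{well}) complete the proof.
\end{proof}

The work done against the pressure of the reservoir adds to $\Omega_L$ a term that does not depend on $s$. It therefore cannot remove these wells.

\section{The three examples}

The numerical tests of \cite{ABMM} have $l_B=0.7$ nm, and every radius is either $1$ nm or zero. So $\mathcal E$ is empty in all of them.

In Test~1, the radii are equal, the valences are $\pm12$, and both bulk concentrations are $10^{-3}\ \mathrm{nm}^{-3}$. This gives $\kappa R\approx1.59$ and $\Theta\approx2.08$. By Theorem \ref{main1}~a), $F^{\min}$ has an absolute minimum, not only for the surface charge used in that test but for every non-zero one. The theorem also shows that the attraction observed there, from about $7.5$ nm on, must give way to repulsion and then return, infinitely many times. If both concentrations are lowered below about $4.8\cdot10^{-4}\ \mathrm{nm}^{-3}$, Theorem \ref{main2} applies instead, and weakly charged planes repel at every distance.

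In Tests~2 and~3, the choice $\lambda=2\ \mathrm{nm}^{-1}$ in (\ref{Theta}) gives $\Theta<0.03$. These tests fall under Theorem \ref{main1}~b), in agreement with the absence of attraction in the computations.

\section{Conclusion}

For the nonlinear PB problem with spherical ions, the explicit number $\Theta$ separates two regimes. For $\Theta>1$ and $\Theta\notin\mathcal E$, the planes attract at suitable distances however small their charge is. For $\Theta<1$, distant planes generically repel. A large surface charge produces attraction at any concentration, provided that the diameters are commensurable, and this remains true when all the correlations between the ions are included.

Several cases are not decided here. Theorem \ref{main1} does not cover $\Theta=1$, nor the values $\Theta>1$ in the countable set $\mathcal E$. For equal radii and $\Theta<1$, we have not shown that the positive charges giving attraction form an interval. For incommensurable diameters the term of order $\sigma^2$ vanishes, and attraction at large surface charge with $\Theta<1$ depends on terms of lower order. Finally, all the proofs use the fact that the ions may overlap, and hard cores would require other methods.

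\begin{thebibliography}{99}

\bibitem{Adar} R. M. Adar, S. A. Safran, H. Diamant and D. Andelman, Screening length for finite-size ions in concentrated electrolytes, \emph{Phys. Rev. E} 100 (2019), 042615.

\bibitem{ABMM} S. Ali, K. Bohinc, A. Mart\'{\i}nez and S. Maset, Minimization of free energy in a Poisson--Boltzmann problem, arXiv:2611.26543 (2026).

\bibitem{dS1} J. P. de Souza, Z. A. H. Goodwin, M. McEldrew, A. A. Kornyshev and M. Z. Bazant, Interfacial layering in the electric double layer of ionic liquids, arXiv:2005.04270 (2020).

\bibitem{dS2} J. P. de Souza, K. Pivnic, M. Z. Bazant, M. Urbakh and A. A. Kornyshev, Structural forces in ionic liquids: the role of ionic size asymmetry, \emph{J. Phys. Chem. B} 126 (2022), 1242.

\bibitem{FW} N. J. Fine and H. S. Wilf, Uniqueness theorems for periodic functions, \emph{Proc. Amer. Math. Soc.} 16 (1965), 109--114.

\bibitem{Frydel} D. Frydel, The double-layer structure of overscreened surfaces by smeared-out ions, arXiv:1609.00623 (2016).

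\bibitem{FL} D. Frydel and Y. Levin, The double-layer of penetrable ions: an alternative route to charge reversal, \emph{J. Chem. Phys.} 138 (2013), 174901.

\bibitem{HBL} D. Henderson, L. Blum and J. L. Lebowitz, An exact formula for the contact value of the density profile of a system of charged hard spheres near a charged wall, \emph{J. Electroanal. Chem.} 102 (1979), 315--319.

\bibitem{Kennedy} T. Kennedy, Mean field theory for Coulomb systems, \emph{J. Stat. Phys.} 37 (1984), 529--559.

\bibitem{Kirkwood} J. G. Kirkwood, Statistical mechanics of liquid solutions, \emph{Chem. Rev.} 19 (1936), 275.

\bibitem{KM} R. Kjellander and D. J. Mitchell, Dressed-ion theory for electrolyte solutions, \emph{J. Chem. Phys.} 101 (1994), 603.

\bibitem{MP} J. Mallet-Paret, The Fredholm alternative for functional differential equations of mixed type, \emph{J. Dynam. Differential Equations} 11 (1999), 1--47.

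\bibitem{MB} S. May and K. Bohinc, Attraction between like charged surfaces mediated by uniformly charged spherical colloids in a salt solution, \emph{Croat. Chem. Acta} 84 (2011), 251--257.

\bibitem{Neu} J. C. Neu, Wall-mediated forces between like-charged bodies in an electrolyte, \emph{Phys. Rev. Lett.} 82 (1999), 1072.

\bibitem{Onsager} L. Onsager, Electrostatic interaction of molecules, \emph{J. Phys. Chem.} 43 (1939), 189--196.

\bibitem{SC} J. E. Sader and D. Y. C. Chan, Long-range electrostatic attractions between identically charged particles in confined geometries: an unresolved problem, \emph{J. Colloid Interface Sci.} 213 (1999), 268--269.

\bibitem{ST} L. \v Samaj and E. Trizac, Wigner-crystal formulation of strong-coupling theory for counter-ions near planar charged interfaces, arXiv:1112.3763 (2011).

\bibitem{SMB} S. Spada, S. Maset and K. Bohinc, Interaction between like-charged surfaces mediated by uniformly charged counter-nanoparticles, \emph{Int. J. Mod. Phys. B} 33 (2019).

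\bibitem{Trizac} E. Trizac, Effective interactions between like-charged macromolecules, \emph{Phys. Rev. E} 62 (2000), R1465.

\bibitem{TT} E. Trizac and G. T\'ellez, Like-charge attraction in a one-dimensional setting: the importance of being odd, arXiv:1801.03418 (2018).

\bibitem{UGK} J. Ulander, H. Greberg and R. Kjellander, Primary and secondary effective charges for electrical double layer systems with asymmetric electrolytes, \emph{J. Chem. Phys.} 115 (2001), 7144.

\end{thebibliography}

\end{document}
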